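\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Pl}{\mathsf{C}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Form}{\mathcal{F}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\GF}{\mathsf{GF}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Out}{\mathsf{O}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Even}{\mathsf{Even}}
\newcommand{\Odd}{\mathsf{Odd}}
\newcommand{\qinit}{q_{\mathsf{init}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\brck}[1]{\llbracket #1 \rrbracket}

\title{A Short Proof of the Local-to-Global Theorem\\ for Concurrent Parity Games}
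\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-player concurrent stochastic parity games with finitely many states and actions. Bordais, Bouyer and Le Roux proved that both players have positional optimal strategies if the interaction at each state is positionally optimizable, that is, admits such strategies when used on its own. We give a short, self-contained proof of their theorem, with the same state-by-state bounds on the range of colors. The proof attaches one integer to each state, and decrements it while a local game at that state is worth less than the state itself.
\end{abstract}

\section{Introduction}

In a concurrent game on a finite graph, two players repeatedly choose actions at the same time, and the next state is drawn from a distribution that depends on both choices. Under a parity objective, states carry integer colors, and Player $\A$ wins when the highest color visited infinitely often is even. Otherwise Player $\B$ wins. When the players take turns, each has an optimal strategy that is positional, i.e.\ looks only at the current state~\cite{CJH04,Zie04}. With simultaneous choices, optimal strategies need not exist, and even almost optimal play may require infinite memory~\cite{AH00}.

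Bordais, Bouyer and Le Roux showed that these failures can be ruled out by inspecting one state at a time.

\begin{theorem}[\cite{BBL}]\label{thm:intro}
In a finite concurrent stochastic parity game whose game forms are all positionally optimizable, each player has a positional optimal strategy.
\end{theorem}

The game form of a state is the table that gives, for each pair of actions, the distribution of the next state. It yields a \emph{local game} once we decide, for each outcome, either that the game stops with some payoff, or that some color is seen and the table is played again. The game form is positionally optimizable if both players have positional optimal strategies in all these local games.

We prove the precise version of this result, \cite[Theorem~25]{BBL}, restated below as Theorem~\ref{thm:main}. That version constrains only the local games with a limited range of colors. It also provides, for each player, one local game per state such that any choice of locally optimal strategies is globally optimal.

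The result also appears in Bordais's thesis~\cite{Bor23}. The proof in~\cite{BBL} is the only approach we are aware of. It arranges the states in layers of virtual colors and builds an auxiliary game for each layer. Six procedures grow, merge and reset the layers while preserving a three-part invariant. We replace this construction by a single loop that decrements integers. Its analysis takes three lemmas, with no induction on colors or states. Apart from the existence of values~\cite{Mar98}, which the statement presupposes, we use no result about games, not even turn-based or one-player ones.

Several ingredients are borrowed. From~\cite{BBL} we keep the definitions and the plan of treating states of equal value together (see also~\cite{CJH04}), with one local game per state. The payoff computation in Lemma~\ref{lem:local} is the easy direction of their Lemma~21, and our final submartingale step is a standard argument that plays the role of their Theorem~13. Repairing a labeling one state at a time is the lifting method for progress measures, due to Jurdzi\'nski~\cite{Jur00} for parity games and used with integer labels by Brim et al.~\cite{BCDGR11} for energy games. Representing color $i$ by the scale $n^i$, where $n$ is the number of states, comes from the reduction of parity games to mean-payoff games~\cite{Jur98}. Our progress condition is a scalar relative of the lexicographic rankings for almost-sure parity~\cite{CJH03,KU25}. In concurrent games, almost-sure winning with positional strategies was characterized through nested fixed points by Chatterjee~\cite{Cha11}. What we add is a way to read the colors of each local game off the differences of one integer labeling, so that the labeling can certify a strategy of either player.

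Sections~\ref{sec:prelim} to~\ref{sec:main} recall the setting and state the theorem. The whole proof is in Section~\ref{sec:proof}.

\section{Preliminaries and game forms}\label{sec:prelim}

We write $\brck{i,j}$ for $\{i,i+1,\dots,j\}$. For $m\in\mathbb{N}$, $\Even(m)$ is the even element of $\{m,m+1\}$ and $\Odd(m)$ is the odd one. The probability distributions on a finite set $Q$ form the set $\mathcal{D}(Q)$. For $\mu\in\mathcal{D}(Q)$, we write $\Sp(\mu)$ for its support, $\mu[X]$ for the mass of $X\subseteq Q$, and $\Ex_\mu[f]$ and $\Ex_\mu[f\mid X]$ for the expectation and conditional expectation of $f:Q\to\mathbb{R}$.

\begin{definition}[Game form]
A \emph{game form} $\Form=\langle\Act_\A,\Act_\B,\Out,\varrho\rangle$ on $\Out$ consists of non-empty finite sets of actions $\Act_\A,\Act_\B$, a non-empty finite set of outcomes $\Out$, and a map $\varrho:\Act_\A\times\Act_\B\to\mathcal{D}(\Out)$. A \emph{$\GF$-strategy} of a player is a distribution on that player's actions. We extend $\varrho$ bilinearly to $\GF$-strategies.
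\end{definition}

\section{Concurrent games}

\subsection{Games, strategies and values}

\begin{definition}[Parity game]
A \emph{parity game} $\Gm=\langle Q,\F,\col\rangle$ has a non-empty finite set of states $Q$, a coloring $\col:Q\to\mathbb{N}$, and a game form $\F(q)=\langle\Act^q_\A,\Act^q_\B,Q,\varrho_q\rangle$ at each state $q$. Even colors are \emph{good} for $\A$ and \emph{bad} for $\B$, and odd colors are good for $\B$ and bad for $\A$. A play $\rho_0\rho_1\dots\in Q^\omega$ is won by the player for whom the highest color seen infinitely often is good.
\end{definition}

A \emph{strategy} assigns to each finite sequence of states ending in $q$ a $\GF$-strategy in $\F(q)$. It is \emph{positional} if this choice depends only on $q$. An initial state $q$ and strategies $s_\A,s_\B$ define a probability measure $\Prb^q_{s_\A,s_\B}$ on plays: in each round the two actions are drawn independently, and the game form of the current state then gives the law of the next state. Martin's theorem~\cite{Mar98} states that
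\[
\sup_{s_\A}\inf_{s_\B}\Prb^q_{s_\A,s_\B}[\A\text{ wins}]=\inf_{s_\B}\sup_{s_\A}\Prb^q_{s_\A,s_\B}[\A\text{ wins}].
\]
This number is the \emph{value} $\chi(q)$. A strategy of $\A$ (resp.\ $\B$) is \emph{optimal} if, from every state $q$ and against every opposing strategy, $\A$ wins with probability at least (resp.\ at most) $\chi(q)$.

\subsection{Two facts from probability}

Fix a positional strategy $s$ of one player and any strategy of the opponent. For a state $q$ and an action $b$ of the opponent at $q$, let $\mu^s_{q,b}$ be the law of the next state when $s(q)$ is played against $b$. We record the opponent's actions along the play, so that each round has a pair $(q,b)$. We will use the following facts.
\begin{itemize}
\item[(F1)] Almost surely, for every pair $(q,b)$ that occurs infinitely often, every state of $\Sp(\mu^s_{q,b})$ is visited infinitely often.
\item[(F2)] A bounded submartingale $(Y_t)$ converges almost surely, and $\Ex[\lim Y_t]\ge\Ex[Y_0]$.
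\end{itemize}
Fact (F1) follows from the conditional Borel--Cantelli lemma~\cite[\S12.15]{Wil91}, since each occurrence of $(q,b)$ leads to $r$ with conditional probability $\mu^s_{q,b}(r)$. Fact (F2) is Doob's convergence theorem~\cite[\S11.5]{Wil91} together with bounded convergence.

\section{Local environments}

The notions of this section are those of~\cite[Section~4]{BBL}.

\begin{definition}[Environment and local game]
An \emph{environment} on $\Out$ is a triple $E=\langle c,e,p\rangle$, where $c\le e$ are natural numbers and $p:\Out\to\{\qinit\}\uplus\{k_0,\dots,k_e\}\uplus[0,1]$. Its \emph{size} is $\Even(e)-c$ for Player $\A$ and $\Odd(e)-c$ for Player $\B$.

For a game form $\Form$ on $\Out$, the \emph{local game} $(\Form,E)$ starts in the state $\qinit$, of color $c$. There the players play $\Form$, and an outcome $o$ leads to $p(o)$. The state $k_i$ has color $i$ and leads back to $\qinit$. Reaching $x\in[0,1]$ stops the game with payoff $x$, meaning that $\A$ then wins with probability $x$.
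\end{definition}

A payoff is a lottery between a winning sink and a losing sink, so local games are parity games. The \emph{value} of a local game is that of $\qinit$, which is also that of every $k_i$. A positional strategy in a local game amounts to one $\GF$-strategy, played at every visit to $\qinit$.

\begin{definition}[Positionally optimizable game form]
A $\GF$-strategy is \emph{optimal in $(\Form,E)$} if the corresponding positional strategy is optimal in this local game. The game form $\Form$ is \emph{positionally maximizable up to $\ell$} for Player $\Pl\in\{\A,\B\}$ if $\Pl$ has an optimal $\GF$-strategy in $(\Form,E)$ whenever the size of $E$ for $\Pl$ is at most $\ell$. It is \emph{positionally optimizable} if this holds for both players and all $\ell$.
\end{definition}

\section{The main theorem}\label{sec:main}

\begin{definition}[Slices and generated strategies]
Let $\Gm=\langle Q,\F,\col\rangle$ be a parity game. For $u\in\chi[Q]$, the \emph{$u$-slice} is $Q_u:=\chi^{-1}(u)$, and $m_u:=\max\col[Q_u]$. Let $\Ev$ map each state to an environment on $Q$. A positional strategy $s$ is \emph{generated by $\Ev$} if $s(q)$ is optimal in $(\F(q),\Ev(q))$ for every state $q$.
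\end{definition}

\begin{theorem}[{\cite[Theorem~25]{BBL}}]\label{thm:main}
Let $\Gm=\langle Q,\F,\col\rangle$ be a parity game. Suppose that, for every slice $Q_u$ and every $q\in Q_u$, the game form $\F(q)$ is positionally maximizable
\begin{itemize}
\item up to $\Even(m_u)-\col(q)$ for Player $\A$, and
\item up to $\Odd(m_u)-\col(q)$ for Player $\B$.
\end{itemize}
Then for each player $\Pl$ there is a map $\Ev_\Pl$ from states to environments that generates at least one positional strategy of $\Pl$, and every positional strategy of $\Pl$ that it generates is optimal in $\Gm$.
\end{theorem}

Theorem~\ref{thm:intro} follows at once. The two bounds are exactly the sizes of an environment of the form $\langle\col(q),m_u,p\rangle$. Hence the assumption gives the following, which is all that we use.
\begin{equation}\tag{$\star$}\label{eq:hyp}
\text{For $q\in Q_u$ and $E=\langle\col(q),m_u,p\rangle$, both players have optimal $\GF$-strategies in $(\F(q),E)$.}
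\end{equation}

\section{The proof}\label{sec:proof}

We fix a game satisfying the assumption of Theorem~\ref{thm:main} and construct $\Ev_\A$. Until Subsection~\ref{sub:end} we also fix a slice $S:=Q_u$, and we set $m:=m_u$ and $n:=|Q|$. A \emph{potential} is a map $S\to\mathbb{Z}$.

\subsection{Overview of the proof}

All states of $S$ have the same value, and a potential $h$ serves to break ties between them: Player $\A$ prefers higher states. Seen from a state $q$, a rise of order $n^i$ counts as the color $i$ when $i$ is even, and a fall of order $n^i$ counts as the color $i$ when $i$ is odd. This defines a local game at $q$.

If all these local games have value at least $u$, locally optimal play preserves the value and makes progress along $h$, and progress wins the parity condition. If the local game at some state has value less than $u$, we decrement $h$ at that state and try again. This cannot go on forever: on the states decremented infinitely often, Player $\B$ would make progress along $-h$, and could hold Player $\A$ below $u$.

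\subsection{Extracting environments from a potential}

\begin{definition}[Environment of a potential]\label{def:env}
Let $h$ be a potential and $q\in S$. Write $d(r):=h(r)-h(q)$ for $r\in S$. A state $r\in Q$ is an \emph{exit} if $r\notin S$, or if $r\in S$ and $d(r)\ge n^{m+1}$. The \emph{apparent color} of any other state $r$ is the largest $i\in\brck{\col(q),m}$ such that
\[
i=\col(q),\qquad\text{or}\qquad i\text{ is even and }d(r)\ge n^i,\qquad\text{or}\qquad i\text{ is odd and }d(r)<-n^i.
\]
We set $E^h_q:=\langle\col(q),m,p\rangle$, where $p(r):=\chi(r)$ if $r$ is an exit, and $p(r):=k_i$ if $r$ has apparent color $i$. We write $w^h_q$ for the value of the local game $(\F(q),E^h_q)$.
\end{definition}

By~\eqref{eq:hyp}, both players have optimal $\GF$-strategies in this local game.

\begin{example}
Take the following three-state game from~\cite{BBL}. At $x$, of color $0$, Player $\B$ either loops or moves to $y$. The state $y$ has color $1$ and leads to a sink $z$ of color $0$. All values are $1$, and $n=3$, $m=1$. Start from $h=0$. The local value at $y$ is $0$, and stays so until nine decrements of $h(y)$ turn $z$ into an exit. From $x$, the state $y$ now has apparent color $1$, so the local value at $x$ is $0$. Six decrements of $h(x)$ bring this apparent color back to $0$. All three local values are then $1$.
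\end{example}

\subsection{Progress}

The next definition says that a bad color, or a fall at the scale of a bad color, must come with a chance of rising at the next scale.

\begin{definition}[Progressive set]
Let $g$ be a potential, $q\in S$, and $\Pl$ a player. A set $N\subseteq S$ is \emph{$g$-progressive for $\Pl$ at $q$} if, for every $j\in\brck{\col(q),m}$ that is bad for $\Pl$, at least one of the following holds:
\begin{itemize}
\item[(P1)] $g(r)-g(q)\ge n^{j+1}$ for some $r\in N$;
\item[(P2)] $\col(q)<j$, and $g(r)-g(q)\ge-n^j$ for all $r\in N$.
\end{itemize}
\end{definition}

We first show that progress is enough to win.

\begin{lemma}\label{lem:sound}
Let $T\subseteq S$, let $g$ be a potential, and let $s$ be a positional strategy of Player $\Pl$. Suppose that, for all $q\in T$ and all actions $b$ of the opponent with $\Sp(\mu^s_{q,b})\subseteq T$, this support is $g$-progressive for $\Pl$ at $q$. Then, from any state and against any strategy, almost every play that eventually stays in $T$ is won by $\Pl$.
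\end{lemma}

\begin{proof}
Consider a play that eventually stays in $T$, takes only transitions of positive probability, and satisfies (F1). Let $H\subseteq T$ be the set of states it visits infinitely often. Suppose that $j:=\max\col[H]$ is bad for $\Pl$.

List $H$ in decreasing order of $g$, and cut the list at the first gap larger than $n^j$ between consecutive potentials. Let $Z\ne\emptyset$ be the part before the cut, with $Z=H$ if there is no such gap. For every $q\in Z$,
\begin{align}
g(r)-g(q)&\le(n-1)n^j<n^{j+1}&&\text{for all }r\in H,\label{eq:up}\\
g(r)-g(q)&<-n^j&&\text{for all }r\in H\setminus Z.\label{eq:down}
\end{align}
Let $(q,b)$ be a pair with $q\in Z$ that occurs infinitely often. By (F1), $N:=\Sp(\mu^s_{q,b})$ is contained in $H$, so it is progressive. We have $j\in\brck{\col(q),m}$, and~\eqref{eq:up} excludes (P1). Hence (P2) holds. So $\col(q)<j$, and $N\subseteq Z$ by~\eqref{eq:down}.

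From some round on, the play uses only pairs that occur infinitely often, and so it can no longer leave $Z$. As it visits $Z$ infinitely often, $H=Z$. Every state of $H$ belongs to a pair that occurs infinitely often, so every state of $H$ has color less than $j$. This contradicts the choice of $j$.
\end{proof}

Next, optimal play in a local game yields progress for one of the players. Player $\B$ gets one unit of slack, which will absorb one decrement.

\begin{lemma}\label{lem:local}
Let $h$, $q$ and $d$ be as in Definition~\ref{def:env}.
\begin{itemize}
\item[(i)] Suppose $w^h_q\ge u>0$. Let $\sigma$ be optimal for $\A$ in $(\F(q),E^h_q)$, let $b\in\Act^q_\B$, and let $\mu:=\varrho_q(\sigma,b)$. Then $\Ex_\mu[\chi]\ge u$. If moreover $\Sp(\mu)\subseteq S$, then $\Sp(\mu)$ is $h$-progressive for $\A$ at $q$.
\item[(ii)] Suppose $w^h_q<u$. Let $\tau$ be optimal for $\B$ in $(\F(q),E^h_q)$, let $a\in\Act^q_\A$, and let $\mu:=\varrho_q(a,\tau)$. Let $g$ be a potential with $g(r)-g(q)\ge-d(r)-1$ for all $r\in S$. Then either $\Ex_\mu[\chi]<u$, or $\Sp(\mu)$ contains no exit and is $g$-progressive for $\B$ at $q$.
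\end{itemize}
\end{lemma}

\begin{proof}
In case (i) put $\Pl:=\A$ and $g:=h$. In case (ii) put $\Pl:=\B$. Let $N:=\Sp(\mu)$, and let $X$ be the set of exits. Let $y$ be the probability that $\A$ wins the local game when both players repeat forever the choices that define $\mu$. By optimality, $y\ge u>0$ in case (i), and $y<u\le1$ in case (ii).

Suppose first that $\mu[X]>0$. The local game then stops almost surely, and $y=\Ex_\mu[\chi\mid X]$. Since $\chi=u$ outside $X$,
\[
\Ex_\mu[\chi]-u=\mu[X]\cdot(y-u).
\]
This proves (ii) and the inequality in (i). If $N\subseteq S$ in case (i), an exit $r\in N$ has $d(r)\ge n^{m+1}$, which gives (P1) for every $j\le m$.

Suppose now that $\mu[X]=0$, so that $N\subseteq S$ and $\Ex_\mu[\chi]=u$. Let $i$ be the highest apparent color in $N$. As $i\ge\col(q)$, it is almost surely the highest color seen infinitely often in the local game. Thus $y=1$ if $i$ is even and $y=0$ if $i$ is odd, so in both cases $i$ is good for $\Pl$. Let $j\in\brck{\col(q),m}$ be bad for $\Pl$. Then $j\ne i$.
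\begin{itemize}
\item If $j<i$, take $r\in N$ of apparent color $i$. Since $i>\col(q)$, we have $d(r)\ge n^i$ in case (i), and $d(r)\le-n^i-1$ in case (ii). In both cases $g(r)-g(q)\ge n^i\ge n^{j+1}$, so (P1) holds.
\item If $j>i$, then $j>\col(q)$, and every $r\in N$ has apparent color less than $j$. Hence $d(r)\ge-n^j$ in case (i), and $d(r)\le n^j-1$ in case (ii). In both cases $g(r)-g(q)\ge-n^j$, so (P2) holds.\qedhere
\end{itemize}
\end{proof}

\subsection{Computing a suitable potential}

\begin{lemma}\label{lem:exists}
There is a potential $h$ such that $w^h_q\ge u$ for all $q\in S$.
\end{lemma}

\begin{proof}
Suppose not; in particular $u>0$. Start from $h_0:=0$. For each $t\in\mathbb{N}$, choose $q_t\in S$ with $w^{h_t}_{q_t}<u$, and obtain $h_{t+1}$ from $h_t$ by subtracting $1$ at $q_t$. Let $T\ne\emptyset$ be the set of states chosen infinitely often. The potentials tend to $-\infty$ on $T$ and are eventually constant on $S\setminus T$. So we can fix a time $t$ such that every state of $T$ has been chosen before $t$, and
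\begin{equation}\label{eq:gap}
h_t(r)-h_t(q)\ge n^{m+1}+1\qquad\text{for all }q\in T\text{ and }r\in S\setminus T.
\end{equation}

We define a positional strategy $s$ of Player $\B$, arbitrarily outside $T$. For $q\in T$, let $h^q$ be the potential just before the last decrement of $q$ prior to $t$. The local game $(\F(q),E^{h^q}_q)$ has value less than $u$. By~\eqref{eq:hyp}, we can take $s(q)$ optimal for $\B$ in it. Since $h^q\ge h_t$ and $h^q(q)=h_t(q)+1$,
\[
h^q(r)-h^q(q)\ge h_t(r)-h_t(q)-1\qquad\text{for all }r\in S.
\]
This has two consequences: Lemma~\ref{lem:local}(ii) applies to $h^q$ and $q$ with $g:=-h_t$, and by~\eqref{eq:gap} every state outside $T$ is an exit of $E^{h^q}_q$. So, for all $q\in T$ and $a\in\Act^q_\A$, the distribution $\mu:=\mu^s_{q,a}$ behaves as follows.
\begin{itemize}
\item[(a)] If $\Sp(\mu)\subseteq T$, then $\Ex_\mu[\chi]=u$, so $\Sp(\mu)$ is $g$-progressive for $\B$ at $q$.
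\item[(b)] Otherwise $\Sp(\mu)$ contains an exit, so $\Ex_\mu[\chi]<u$. As $\chi=u$ on $T$, we get $\Ex_\mu[\chi\mid Q\setminus T]<u$.
\end{itemize}
There are finitely many pairs $(q,a)$, so some $u'\in[0,u)$ bounds all the conditional expectations in (b). Fix $0<\varepsilon<u-u'$.

Start $\Gm$ in a state of $T$. Let Player $\B$ follow $s$ until the play first reaches a state $r\notin T$, and then switch to a strategy that holds the winning probability of $\A$ from $r$ to at most $\chi(r)+\varepsilon$. Fix any strategy of $\A$. By (a) and Lemma~\ref{lem:sound}, the plays that never leave $T$ and are won by $\A$ have probability $0$. For the other plays, condition on the round in which $T$ is first left, the history up to that round, and the action of $\A$ in it. By (b), the state $r$ reached has expected value at most $u'$. Since a finite prefix does not affect the winner, $\A$ wins with probability at most $u'+\varepsilon<u$. This contradicts $T\subseteq Q_u$.
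\end{proof}

\subsection{Putting the slices together}\label{sub:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each slice $Q_u$, take a potential $h^{(u)}$ given by Lemma~\ref{lem:exists}, and set $\Ev_\A(q):=E^{h^{(u)}}_q$ for $q\in Q_u$. By~\eqref{eq:hyp}, $\Ev_\A$ generates at least one positional strategy of $\A$. Let $s$ be any such strategy, and fix an initial state $\rho_0$ and a strategy of $\B$.

For all $q$ and $b$ we have $\Ex_{\mu^s_{q,b}}[\chi]\ge\chi(q)$. This is Lemma~\ref{lem:local}(i) if $\chi(q)>0$, and is trivial otherwise. So $(\chi(\rho_t))_{t}$ is a bounded submartingale. By (F2), it converges almost surely to some $L$ with $\Ex[L]\ge\chi(\rho_0)$. As $\chi$ takes finitely many values, the play eventually stays in the slice $Q_L$. For each $u>0$, Lemma~\ref{lem:local}(i) allows us to apply Lemma~\ref{lem:sound} with $T=Q_u$ and $g=h^{(u)}$. Hence $\A$ wins almost every play with $L>0$, and
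\[
\Prb[\A\text{ wins}]\ge\Prb[L>0]\ge\Ex[L]\ge\chi(\rho_0).
\]
Thus $s$ is optimal.

For Player $\B$, exchange the two players in every game form and add $1$ to every color. The new game has value $1-\chi$, so it has the same slices. The argument above needs optimal $\GF$-strategies only in the environments of Definition~\ref{def:env}. In the new game, such an environment at $q\in Q_u$ uses only colors in $\brck{\col(q)+1,m_u+1}$. Subtract $1$ from these colors, replace each payoff $x$ by $1-x$, and exchange the players back. This gives a local game $(\F(q),\langle\col(q),m_u,p\rangle)$ with the same optimal $\GF$-strategies, and these exist by~\eqref{eq:hyp}. So the argument applies to the new game, and translating its environments back in this way gives $\Ev_\B$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH00}
L.~de Alfaro and T.~A. Henzinger.
Concurrent omega-regular games.
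In \emph{LICS}, 2000.

\bibitem{Bor23}
B.~Bordais.
\emph{Concurrent two-player antagonistic games on graphs}.
PhD thesis, Universit\'e Paris-Saclay, 2023.

\bibitem{BBL}
B.~Bordais, P.~Bouyer, and S.~Le Roux.
From local to global optimality in concurrent parity games.
arXiv:2311.14373, 2023. Conference version in \emph{CSL 2024}, LIPIcs 288, 18:1--18:21. Statement numbers refer to the arXiv version.

\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin.
Faster algorithms for mean-payoff games.
\emph{Formal Methods in System Design}, 38(2):97--118, 2011.

\bibitem{Cha11}
K.~Chatterjee.
Bounded rationality in concurrent parity games.
arXiv:1107.2146, 2011.

\bibitem{CJH03}
K.~Chatterjee, M.~Jurdzi\'nski, and T.~A. Henzinger.
Simple stochastic parity games.
In \emph{CSL}, 2003.

\bibitem{CJH04}
K.~Chatterjee, M.~Jurdzi\'nski, and T.~A. Henzinger.
Quantitative stochastic parity games.
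In \emph{SODA}, 2004.

\bibitem{Jur98}
M.~Jurdzi\'nski.
Deciding the winner in parity games is in UP${}\cap{}$co-UP.
\emph{Information Processing Letters}, 68(3):119--124, 1998.

\bibitem{Jur00}
M.~Jurdzi\'nski.
Small progress measures for solving parity games.
In \emph{STACS}, 2000.

\bibitem{KU25}
S.~Kura and H.~Unno.
A hierarchy of supermartingales for $\omega$-regular verification.
arXiv:2512.00270, 2025.

\bibitem{Mar98}
D.~A. Martin.
The determinacy of Blackwell games.
\emph{Journal of Symbolic Logic}, 63(4):1565--1581, 1998.

\bibitem{Wil91}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem{Zie04}
W.~Zielonka.
Perfect-information stochastic parity games.
In \emph{FoSSaCS}, 2004.

\end{thebibliography}

\end{document}
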